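# Recovering preferences and beliefs from wealth thresholds with endogenous reference point and drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Liang, Luo and Yuan, an agent compares consumption with a fraction of its past peak $h$ and must keep it above a smaller fraction. Her decisions are organized by five wealth thresholds, each a function of $h$. We ask whether these thresholds determine the agent. The market is Black–Scholes with known interest rate and volatility. The utility is any normalized increasing $C^1$ function that has a continuous negative second derivative on each side of the reference point and satisfies an integrability condition. We prove that the five thresholds, given for all $h\ge0$, determine the utility, both fractions, the discount rate and the agent's expected return. If the last two are known, the top two thresholds suffice. Behavior at consumption records is almost as informative: wealth and risky investment at all record levels, together with either the expected return or the drawdown fraction, determine everything else, including risk aversion below the reference point. We give inversion formulas and characterize the record data that can occur. Our thresholds are those of the optimal strategy, whose updating boundary differs from the myopic one in the original paper.

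## 1 Introduction

The wealth at which a person allows herself a higher standard of living should say something about how much she fears losing it, since every later setback will be measured against the new standard. It is less clear whether decisions taken in good times reveal her whole attitude to bad times, or whether they can distinguish fear from pessimism.

We study this question in the model of Liang, Luo and Yuan (2022). Let $h_t$ be the running maximum of the consumption rate $c_t$. The agent must keep $c_t\ge\lambda h_t$ and receives utility $u(c_t-\alpha h_t)$, where $0\le\lambda<\alpha<1$. Those authors take $u$ to be exponential, with risk aversion $\beta_1$ below the reference point $\alpha h$ and $\beta_2$ above it. They describe the agent's behavior through five thresholds:

- she needs wealth $W_{\rm bkrp}(h)$ to meet the constraint;
- her consumption leaves the floor at $W_{\rm low}(h)$;
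- it passes the reference point at $W_{\rm ref}(h)$;
- it regains the peak at $W_{\rm peak}(h)$;
- it sets new records on the *bliss curve* $W_{\rm updt}(h)$.

They also observe numerically that changing risk aversion on one side of the reference point changes decisions on the other side. We ask whether this influence is strong enough to be inverted. We allow a general $u$ (Definition 2.1), and we also regard $\alpha$, $\lambda$, the discount rate $\gamma$ and the agent's expected return $\mu$ as unknown. Only the interest rate and the volatility are given. Unless stated otherwise, curves are known exactly for all $h\ge0$.

*First*, the five thresholds determine $(\mu,\gamma,\alpha,\lambda,u)$, without any portfolio data (Theorem 6.2). In particular, beliefs can be separated from tastes. This fails in Merton's problem even for power utility, where the whole policy consists of two constants and there are three unknown parameters. If $\mu$ and $\gamma$ are known, $W_{\rm peak}$ and $W_{\rm updt}$ already determine the agent, and hence the other three thresholds (Theorem 6.1).

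*Second*, suppose we see the agent only when she sets records, so that we know the bliss curve and the risky investment along it. If either $\mu$ or $\lambda$ is also known, these two curves determine the agent (Theorem 5.1). Once the constants are fixed, behavior at the record level $h$ gives the risk aversion at the gain $(1-\alpha)h$ and at the shortfall $(\alpha-\lambda)h$. That shortfall is deeper than any the agent can have experienced before reaching $h$. We also give necessary and sufficient conditions for two curves to arise in this way (Theorem 5.2).

*Third*, we examine smaller data sets. Neither record curve alone determines $u$, and the knowledge of $\mu$ or $\lambda$ cannot be dropped. When $\mu,\gamma,\lambda$ are known, we describe exactly what the records above an inherited peak leave undetermined. Within the piecewise exponential family, any arc of the two record curves determines all six parameters.

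The closest work on the inverse problem is Cox, Hobson and Obłój (2014). They recover a time-additive utility from a complete consumption and investment policy, which must satisfy an equation due to Black. Here preferences depend on the path, and the state space is two-dimensional while the data lie on curves. Black's equation fails along the bliss curve, and its residual carries the information about risk aversion below the reference point.

The closest work on the direct problem is Kim and Wong (2026). They showed that the rule for raising the peak in Guasoni, Huberman and Ren (2020) and Deng, Li, Pham and Yu (2022) is myopic, and they replaced it by an optimal stopping boundary. Liang, Luo and Yuan use the same myopic rule, so we cannot invert their formulas (Remark 1). Kim and Wong do not allow consumption below the reference point, so we first adapt their method to $\lambda<\alpha$. We claim no novelty for that method. To our knowledge, the inverse results are new.

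Section 2 sets out the model. Sections 3 and 4 derive the thresholds and verify optimality. Sections 5 and 6 contain the recovery theorems, Section 7 treats incomplete data, and Section 8 concludes. The remaining proofs are in the appendices.

**Related literature.** Constraints tied to the consumption peak go back to the ratchet of Dybvig (1995). Arun (2012) relaxed it to a drawdown constraint, which Jeon and Park (2021) solved for general utility through optimal stopping. The peak enters the utility in Guasoni et al. (2020), Deng et al. (2022) and Li, Yu and Zhang (2024), and Jeon (2026) studies spending standards that can be revised at a cost. These papers derive behavior from given preferences.

The opposite direction was studied for time-additive utility by Black (1988), He and Huang (1994), Dybvig and Rogers (1997) and Källblad (2020). From this literature we borrow the idea of recovering the marginal value of wealth by integrating the reciprocal of the risky investment. Cuoco and Zapatero (2000) study the recovery of preferences and beliefs from equilibrium prices.

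Our verification argument uses two classical tools. One is the decomposition of a monotone control into stopping times, as in Baldursson and Karatzas (1997). The other is the martingale method for optimal stopping of Beibel and Lerche (1997).

## 2 Model Formulation

The interest rate $r>0$ and the volatility $\sigma>0$ are fixed throughout. The agent believes that the risky asset has expected return $\mu>r$. Under her probability, $B$ is a Brownian motion for a filtration satisfying the usual conditions. If she consumes at rate $c_t$ and holds the amount $\pi_t$ in the risky asset, her wealth and peak are
$$
dX_t=\big(rX_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dB_t,\quad X_0=x_0,\qquad h_t=h_0\vee\sup_{s\le t}c_s, \tag{2.1}
$$
where $h_0\ge0$. A progressively measurable pair $(c,\pi)$ is *admissible* if, almost surely and for all $t$,
$$
h_t<\infty,\qquad \int_0^t\pi_s^2\,ds<\infty,\qquad c_t\ge\lambda h_t,\qquad X_t\ge0 .
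$$
The agent maximizes
$$
\mathbb E\int_0^\infty e^{-\gamma t}u(c_t-\alpha h_t)\,dt \tag{2.2}
$$
over admissible pairs.

Put $\theta=(\mu-r)/\sigma$ and $k=\theta^2/2$. For $\gamma>0$, let $n>1$ and $-p<0$ be the roots of $kq^2-(k+\gamma-r)q-r=0$. Equivalently,
$$
knp=r,\qquad k(n-1)(p+1)=\gamma. \tag{2.3}
$$
Thus $(n,p)$ and $(\mu,\gamma)$ determine each other. We write $\omega=n/(n+p)$.

**Definition 2.1.** An *agent* is a tuple $(\mu,\gamma,\alpha,\lambda,u)$ with $\mu>r$, $\gamma>0$ and $0\le\lambda<\alpha<1$, such that:

1. $u\in C^1(\mathbb R)$, $u'>0$, $u(0)=0$ and $u'(0)=1$;
2. the restrictions of $u$ to $(-\infty,0]$ and $[0,\infty)$ are $C^2$, with $u''<0$;
3. $\int_0^\infty u'(w)^n\,dw<\infty$.

Her absolute risk aversion is $\beta=-u''/u'$. She is *piecewise exponential* if $\beta$ equals a constant $\beta_1$ on $(-\infty,0)$ and a constant $\beta_2$ on $(0,\infty)$.

The conditions at $0$ only remove positive affine transformations of $u$. The piecewise exponential agents are those of Liang, Luo and Yuan.

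For $y>0$, define
$$
\xi_t=e^{-(r+k)t-\theta B_t},\qquad Y_t=ye^{\gamma t}\xi_t .
$$
We record three standard facts about this geometric Brownian motion. For the last, see Knudsen, Meister and Zervos (1998, Proposition 4.1).

**Lemma 2.2.** *The process $e^{-\gamma t}Y_t^{1-n}$ is a martingale. The hitting time $\tau$ of a level $v\in(0,y]$ satisfies $\mathbb Ee^{-\gamma\tau}=(v/y)^{n-1}$. For Borel $f$ with $|f(v)|\le C(1+v)$,*
$$
\mathcal Rf(y):=\mathbb E\int_0^\infty e^{-\gamma t}f(Y_t)\,dt=\frac{y^{1-n}\int_0^yv^{n-2}f(v)\,dv+y^{1+p}\int_y^\infty v^{-p-2}f(v)\,dv}{k(n+p)}. \tag{2.4}
$$

## 3 Derivation of the Thresholds in Dual Form

Fix an agent. Let $a$ and $b$ be her marginal utilities at the peak and at the floor:
$$
a(h)=u'\big((1-\alpha)h\big),\qquad b(h)=u'\big(-(\alpha-\lambda)h\big).
$$
These functions are $C^1$ on $[0,\infty)$, with $a(0)=b(0)=1$, $a'<0<b'$ and $a(\infty)=0$. Set
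$$
K=(1-\alpha)a^{-p}+(\alpha-\lambda)b^{-p}. \tag{3.1}
$$

Let $\tilde U(y,h)=\max_{\lambda h\le c\le h}\{u(c-\alpha h)-yc\}$, with unique maximizer $\hat c(y,h)$. Then
$$
\hat c(y,h)=\int_0^h\chi(y,\ell)\,d\ell,\qquad \tilde U(y,h)=\int_0^hg(y,\ell)\,d\ell, \tag{3.2}
$$
where the functions are given by the following table.

| Region | $\hat c(y,h)$ | $\chi(y,h)$ | $g(y,h)$ |
|---|---|---|---|
| $y\le a(h)$ | $h$ | $1$ | $(1-\alpha)a(h)-y$ |
| $a(h)<y\le b(h)$ | $\alpha h+(u')^{-1}(y)$ | $\alpha$ | $-\alpha y$ |
| $y>b(h)$ | $\lambda h$ | $\lambda$ | $-(\alpha-\lambda)b(h)-\lambda y$ |

By (3.2), raising the peak through the level $h$ starts a perpetual payoff $g(Y_t,h)$. Its value is $G(y,h)=\mathcal R[g(\cdot,h)](y)$. To find the best time to start it, define for $t\in[0,1]$
$$
\Phi_p(t)=t\Big(1+\frac{1-t}{p}\Big)^p,\qquad\text{so that}\qquad \Phi_p'(t)=\frac{p+1}{p}(1-t)\Big(1+\frac{1-t}{p}\Big)^{p-1}. \tag{3.3}
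$$
This is an increasing bijection of $[0,1]$. Define $\kappa(h)\in(0,1)$ and $z(h)>0$ by
$$
\Phi_p(\kappa)=(1-\alpha)^p\Big[1-\alpha+(\alpha-\lambda)\Big(\frac ab\Big)^p\Big],\qquad z=\frac{p(1-\alpha)}{p+1-\kappa}\,a. \tag{3.4}
$$
These definitions give $\kappa=Kz^p$ and $z<(1-\alpha)a$.

**Lemma 3.1.** *The functions $\kappa$ and $z$ are $C^1$ with negative derivatives, and $z(\infty)=0$. The values $\kappa_0=\kappa(0)$ and $\kappa_\infty=\kappa(\infty)$ satisfy*
$$
\Phi_p(\kappa_0)=(1-\alpha)^p(1-\lambda),\qquad \Phi_p(\kappa_\infty)=(1-\alpha)^{p+1}. \tag{3.5}
$$
*Moreover, $z(h)$ is the unique maximizer of $y\mapsto y^{n-1}G(y,h)$, and the maximum is positive.*

*Proof.* The ratio $a/b$ falls from $1$ to $0$ with negative derivative, and $\Phi_p'>0$ on $(0,1)$. This proves everything except the last sentence.

Fix $h$ and let $\Psi(y)=\int_y^\infty v^{-p-2}g(v,h)\,dv$. By (2.4), $y^{n-1}G$ tends to $0$ as $y\downarrow0$ and has derivative $k^{-1}y^{n+p-1}\Psi(y)$. Since $g(v,h)$ has the sign of $(1-\alpha)a-v$, the function $\Psi$ is strictly decreasing on $(0,(1-\alpha)a]$ and negative afterwards. Integrating
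$$
g(v,h)=(1-\alpha)a-v+(1-\alpha)(v-a)^++(\alpha-\lambda)(v-b)^+
$$
gives, for $y\le a$,
$$
p(p+1)y^p\,\Psi(y)=p(1-\alpha)\frac ay-(p+1)+Ky^p .
$$
At $y=z$ the right side is $(p+1-\kappa)-(p+1)+\kappa=0$. Hence $\Psi>0$ on $(0,z)$ and $\Psi<0$ on $(z,\infty)$. ∎

We now price the resulting consumption. By (2.4),
$$
r\,\mathbb E\int_0^\infty\xi_t1_{\{Y_t\le v\}}\,dt=\phi(y/v),\qquad \phi(s):=\begin{cases}1-\omega s^p,&s\le1,\\(1-\omega)s^{-n},&s\ge1.\end{cases}
$$
The price of the stream $\chi(Y_t,\ell)$ is therefore
$$
N(y,\ell)=\frac1r\Big[\lambda+(\alpha-\lambda)\phi\Big(\frac y{b(\ell)}\Big)+(1-\alpha)\phi\Big(\frac y{a(\ell)}\Big)\Big]. \tag{3.6}
$$
For $y\le a(\ell)$ this equals $(1-\omega K(\ell)y^p)/r$. Define the wealth function
$$
F(y,h)=\int_0^hN(y,\ell)\,d\ell+\frac{y^{-n}}r\int_h^\infty z(\ell)^n\big(1-\omega\kappa(\ell)\big)\,d\ell. \tag{3.7}
$$
It is finite by condition 3 of Definition 2.1.

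The function $\phi$ is $C^1$, and $\phi''$ is continuous except for a jump at $1$. As $a$ and $b$ are strictly monotone, dominated convergence shows that $F_y$, $F_{yy}$ and $F_h$ are jointly continuous. Also $F_y<0$ and $F(\infty,h)=\lambda h/r$. Direct differentiation gives
$$
ky^2F_{yy}+(\gamma-r+2k)yF_y-rF+\hat c=0,\qquad F_h(z(h),h)=0. \tag{3.8}
$$

The five thresholds, and the risky investment $\Pi$ on the bliss curve, are
$$
\begin{gathered}
W_{\rm bkrp}(h)=\frac{\lambda h}r,\quad W_{\rm low}(h)=F(b(h),h),\quad W_{\rm ref}(h)=F(1,h),\quad W_{\rm peak}(h)=F(a(h),h),\\
W_{\rm updt}(h)=F(z(h),h),\qquad \Pi(h)=-\frac\theta\sigma\,z(h)F_y(z(h),h).
\end{gathered} \tag{3.9}
$$
We abbreviate $W=W_{\rm updt}$ and call $(W,\Pi)$ the *record curves*. Both are positive and $C^1$ on $[0,\infty)$.

## 4 Verification Theorem and Optimal Strategy

**Theorem 4.1 (Verification Theorem).** *Let $h_0\ge0$ and $W_{\rm bkrp}(h_0)<x_0\le W(h_0)$. Let $y\ge z(h_0)$ solve $F(y,h_0)=x_0$, and put*
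$$
H_t=z^{-1}\Big(z(h_0)\wedge\min_{s\le t}Y_s\Big).
$$
*Then Problem (2.2) has a finite value. Up to $dt\otimes d\mathbb P$-null sets, its unique optimal strategy is*
$$
c_t^*=\hat c(Y_t,H_t),\qquad \pi_t^*=-\frac\theta\sigma\,Y_tF_y(Y_t,H_t).
$$
*The corresponding wealth is $F(Y_t,H_t)$, and the peak is $H_t$.*

*Proof.* See Appendix A. ∎

Since $F$ is strictly decreasing in $y$, the curves (3.9) have the meanings given in the introduction.

**Remark 1.** Theorem 4.1 of Liang, Luo and Yuan raises the peak when $Y_t=(1-\alpha)a(h_t)$, which amounts to putting $\kappa=1$ in the formula for $z$. After the first record, their consumption is below the peak exactly when
$$
Y_t\big/\min_{s\le t}Y_s>1/(1-\alpha).
$$
For $c^*$ the corresponding bound is $a(H_t)/z(H_t)\ge1/z(0)>1/(1-\alpha)$. The ratio on the left does not depend on $y$, so the two consumption plans differ on a set of positive measure, whatever the multipliers. By uniqueness, theirs is not optimal. This is the myopia that Kim and Wong (2026) found in the earlier models.

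For the benchmark values $r=\gamma=0.04$, $\mu=0.12$, $\sigma=0.3$, $\alpha=0.7$, $\lambda=0.3$, equation (3.5) gives $\kappa_0\approx0.182$ and $\kappa_\infty\approx0.075$. The myopic boundary is then between $2.2$ and $2.4$ times $z$.

The inverse results rest on the form of $F$ between $W_{\rm peak}$ and $W$. Define $\eta=-z'/z>0$, $\delta=\log(a/z)>0$, and
$$
P(h)=z(h)^{-n}\int_h^\infty z^n(1-\omega\kappa)\,d\ell>0,\qquad Q(h)=\omega z(h)^p\int_0^hK\,d\ell\ge0. \tag{4.1}
$$

**Lemma 4.2.** *On $[0,\infty)$,*
$$
rW=h+P-Q,\qquad r\sigma\Pi=\theta(nP+pQ),\qquad rW_{\rm peak}=h+Pe^{-n\delta}-Qe^{p\delta}, \tag{4.2}
$$
$$
P'=n\eta P-1+\omega\kappa,\qquad Q'=-p\eta Q+\omega\kappa,\qquad Q(0)=0, \tag{4.3}
$$
$$
\eta=\frac{rW'}{nP+pQ}=\frac{\theta W'}{\sigma\Pi},\qquad \kappa=p+1-p(1-\alpha)e^{\delta}. \tag{4.4}
$$

*Proof.* If $y\le a(h)$, then $y\le a(\ell)$ for all $\ell\le h$. So (3.7) becomes
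$$
rF(y,h)=h+P\,(z/y)^n-Q\,(y/z)^p,
$$
which gives (4.2). Differentiating (4.1) and using $\kappa=Kz^p$ gives (4.3). Then $rW'=1+P'-Q'=\eta(nP+pQ)$. The last identity restates the definition of $z$. ∎

## 5 Recovery from Consumption Records

For any two positive $C^1$ functions $W,\Pi$ on $[0,\infty)$, define
$$
\nu=\frac{\sigma\Pi(0)}{W(0)},\qquad L(h)=\int_0^h\frac{W'}{\sigma\Pi}\,d\ell,\qquad D=h-rW+\frac{r\sigma}\nu\Pi,\qquad \hat\kappa=D'+\frac{2r}\nu L'D. \tag{5.1}
$$
These quantities involve only the two curves, $r$ and $\sigma$.

**Theorem 5.1.** *Let $(W,\Pi)$ be the record curves of an agent. Then $\hat\kappa=\kappa$, and*
$$
n=\frac\nu\theta,\qquad p=\frac{2r}{\nu\theta},\qquad \gamma=\frac12(\nu-\theta)\Big(\theta+\frac{2r}\nu\Big), \tag{5.2}
$$
$$
1-\alpha=\Phi_p(\kappa_\infty)^{\frac1{p+1}},\qquad 1-\lambda=\Phi_p(\kappa_0)\,\Phi_p(\kappa_\infty)^{-\frac p{p+1}}. \tag{5.3}
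$$
*For every $h\ge0$,*
$$
\begin{aligned}
u'\big((1-\alpha)h\big)&=\frac{p+1-\kappa(h)}{p+1-\kappa_0}\,e^{-\theta L(h)},\\
u'\big(-(\alpha-\lambda)h\big)&=u'\big((1-\alpha)h\big)\left(\frac{\Phi_p(\kappa_0)-\Phi_p(\kappa_\infty)}{\Phi_p(\kappa(h))-\Phi_p(\kappa_\infty)}\right)^{1/p}.
\end{aligned} \tag{5.4}
$$
*Two agents with the same record curves coincide if they have the same $\mu$, or if they have the same $\lambda$.*

*Proof.* Since $Q(0)=0$, (4.2) gives $\nu=\theta n$, and (5.2) follows from (2.3). By (4.2) again,
$$
D=Q-P+\frac{nP+pQ}n=\frac Q\omega .
$$
By (4.4), $\eta=\theta L'$, so $(2r/\nu)L'=p\eta$. Hence (4.3) yields $\hat\kappa=(Q'+p\eta Q)/\omega=\kappa$.

Formula (5.3) is (3.5) solved for $\alpha$ and $\lambda$. As $z=z(0)e^{-\theta L}$, the second equation of (3.4) gives the first line of (5.4). In view of (3.5), the first equation of (3.4) reads
$$
\Phi_p(\kappa)-\Phi_p(\kappa_\infty)=\big[\Phi_p(\kappa_0)-\Phi_p(\kappa_\infty)\big](a/b)^p, \tag{5.5}
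$$
which gives the second line. Thus the curves and $\mu$ determine the agent.

Suppose instead that $\lambda$ is known. The numbers $\nu,\kappa_0,\kappa_\infty$ are computed without $\mu$. By (3.3),
$$
\log\Phi_p(s)=-\int_s^1\frac{p+1}{p+1-t}\,\frac{1-t}t\,dt .
$$
So (5.3) becomes
$$
\log(1-\lambda)=\int_{\kappa_\infty}^1\frac p{p+1-t}\,\frac{1-t}t\,dt-\int_{\kappa_0}^1\frac{p+1}{p+1-t}\,\frac{1-t}t\,dt .
$$
For $0<t<1$, the first integrand is strictly increasing in $p$ and the second is strictly decreasing. Hence $\lambda$ determines $p$, and then $\theta=2r/(\nu p)$ determines $\mu$. ∎

To read off risk aversion, put
$$
m_1=\frac{-\kappa'}{p+1-\kappa},\qquad m_2=\frac{-\kappa'\,\Phi_p'(\kappa)}{p\,[\Phi_p(\kappa)-\Phi_p(\kappa_\infty)]}.
$$
Logarithmic differentiation of (5.4) gives, with one-sided values at $h=0$,
$$
(1-\alpha)\,\beta\big((1-\alpha)h\big)=\theta L'-m_1,\qquad (\alpha-\lambda)\,\beta\big(-(\alpha-\lambda)h\big)=m_1+m_2-\theta L'. \tag{5.6}
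$$
So $\theta L'$ lies between $m_1$ and $m_1+m_2$, and the two gaps measure the two risk aversions. This is the main restriction that optimality places on record curves.

**Theorem 5.2.** *Fix $\mu>r$, and let $W,\Pi$ be positive $C^1$ functions on $[0,\infty)$. Define $\nu$, $L$ and $\kappa:=\hat\kappa$ by (5.1), and let $p=2r/(\nu\theta)$. Then $(W,\Pi)$ are the record curves of an agent with expected return $\mu$ if and only if:*

- **(C1)** *$\nu>\theta$, and $(h+W(h))e^{-\nu L(h)}\to0$ as $h\to\infty$;*
- **(C2)** *$\kappa$ is $C^1$ with $\kappa'<0$, its end values satisfy $0<\kappa_\infty<\kappa_0<1$, and $\Phi_p(\kappa_0)^{p+1}\le\Phi_p(\kappa_\infty)^p$;*
- **(C3)** *$m_1<\theta L'<m_1+m_2$ on $[0,\infty)$.*

*Proof.* See Appendix B. ∎

**Remark 2.** Parametrize the bliss curve by wealth, writing $c(x)=W^{-1}(x)$ and $\pi(x)=\Pi(c(x))$. Rearranging (5.1) gives
$$
\kappa-1=\frac{2rW'}{\nu\sigma}\left[\frac{\sigma^2}2\pi'(x)+\frac{c(x)-rx}{\pi(x)}-\sigma\Big(\frac\nu2-\frac r\nu\Big)\right].
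$$
The vanishing of the bracket is the stationary, integrated form of Black's equation (see Cox et al., 2014). Thus $1-\kappa$ measures the departure of record behavior from time-additive behavior.

## 6 Recovery from the Thresholds

We now discard all portfolio data.

**Theorem 6.1.** *Two agents with the same $\mu$ and $\gamma$, and the same $W_{\rm peak}$ and $W_{\rm updt}$ on $[0,\infty)$, coincide.*

*Proof.* Mark the second agent's quantities with a bar, and assume $\bar\alpha\ge\alpha$. The constants $n,p,\omega$ are common. Since $W$ is common, (4.2) gives
$$
\Delta:=\bar Q-Q=\bar P-P .
$$
Since $W_{\rm peak}$ is common,
$$
\big(e^{p\bar\delta}-e^{-n\bar\delta}\big)\Delta=-\int_\delta^{\bar\delta}\big(nPe^{-ns}+pQe^{ps}\big)\,ds .
$$
Here $\bar\delta>0$, $P>0$ and $Q\ge0$. Therefore $\bar\delta-\delta=-f_1\Delta$ for a continuous function $f_1>0$. By (4.4),
$$
\bar\kappa-\kappa=p(\bar\alpha-\alpha)e^{\bar\delta}+p(1-\alpha)\big(e^\delta-e^{\bar\delta}\big)=p(\bar\alpha-\alpha)e^{\bar\delta}+f_2\Delta, \tag{6.1}
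$$
where $f_2>0$ is continuous. Also by (4.4),
$$
\bar\eta\bar Q-\eta Q=\frac{nrW'\,(P-Q)}{(nP+pQ)(n\bar P+p\bar Q)}\,\Delta .
$$
Subtracting the equations (4.3) for $\bar Q$ and $Q$, we obtain
$$
\Delta'=f_3\Delta+\omega p(\bar\alpha-\alpha)e^{\bar\delta},\qquad\Delta(0)=0, \tag{6.2}
$$
with $f_3$ continuous.

It follows that $\Delta\ge0$, and so $\bar\kappa\ge\kappa$ by (6.1). Letting $h\to\infty$ and using (3.5) gives $(1-\bar\alpha)^{p+1}\ge(1-\alpha)^{p+1}$. Hence $\bar\alpha=\alpha$, and (6.2) forces $\Delta\equiv0$. Then $\bar\Pi=\Pi$ by (4.2), and Theorem 5.1 applies. ∎

**Theorem 6.2.** *Two agents with the same five thresholds on $[0,\infty)$ coincide. In particular, they have the same expected return and the same discount rate.*

*Proof.* The threshold $W_{\rm bkrp}$ gives $\lambda$. By Theorem 6.1 and (2.3), it is enough to determine $n$ and $p$. Put $\rho=z^n$ and $\rho_0=\rho(0)\in(0,1)$.

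*Step 1: data at the origin.* By (3.7), $F(y,0)=W_{\rm ref}(0)y^{-n}$. From (3.9) and $F_h(z(h),h)=0$ we get
$$
\rho_0=\frac{W_{\rm ref}(0)}{W(0)},\qquad \frac{\rho'(0)}{\rho_0}=-\frac{W'(0)}{W(0)},
$$
$$
na'(0)=\frac{W_{\rm ref}'(0)-W_{\rm peak}'(0)}{W_{\rm ref}(0)},\qquad nb'(0)=\frac{W_{\rm ref}'(0)-W_{\rm low}'(0)}{W_{\rm ref}(0)} .
$$
These four numbers are therefore known.

*Step 2: the constant $\omega$.* We have $W_{\rm ref}'(h)=F_h(1,h)$ and $z^n\kappa=K\rho^{1/\omega}$. Thus (3.6) and (3.7) give
$$
rW_{\rm ref}'=\alpha-\omega(\alpha-\lambda)b^{-p}+(1-\omega)(1-\alpha)a^n-\rho+\omega K\rho^{1/\omega}. \tag{6.3}
$$
Since $K(0)=1-\lambda$,
$$
rW_{\rm ref}'(0)=1-\rho_0-(1-\lambda)\int_{\rho_0}^1t^{1/\omega-1}\,dt .
$$
The integral is strictly increasing in $\omega$. So $\omega$ is known, and so is $\kappa_0=(1-\lambda)\rho_0^{1/\omega-1}$.

*Step 3: the reference fraction.* The right side of (6.3) is $C^1$. Differentiate it at $0$, using $\omega p=(1-\omega)n$ and
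$$
K'(0)=-p\big[(1-\alpha)a'(0)+(\alpha-\lambda)b'(0)\big].
$$
The result is
$$
rW_{\rm ref}''(0)=(1-\omega)\big(1-\rho_0^{1/\omega}\big)\big[(1-\alpha)\,na'(0)+(\alpha-\lambda)\,nb'(0)\big]-(1-\kappa_0)\rho'(0).
$$
The only unknown here is $\alpha$. The bracket is affine in $\alpha$ with slope $nb'(0)-na'(0)>0$, so $\alpha$ is known.

*Step 4: the exponents.* With $t=1/p$, the first equation of (3.5) reads
$$
\log(1-\alpha)=\log\big(1+(1-\kappa_0)t\big)+t\log\frac{\kappa_0}{1-\lambda}.
$$
The right side is concave in $t\ge0$ and vanishes at $0$. It therefore takes the negative value $\log(1-\alpha)$ at most once. This determines $p$, and $n=p\omega/(1-\omega)$. ∎

## 7 Discussion of Incomplete Data

The results of this section are proved in Appendix C.

### 7.1 A single curve

Neither record curve is enough, even when all four constants are known.

**Proposition 7.1.** *Consider an agent whose $u$ is $C^3$ on each closed half-line, and let $h_1>0$. Among the agents with the same $\mu,\gamma,\alpha,\lambda$ there are:*

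1. *one with the same $W$, but different risk aversion at both $(1-\alpha)h_1$ and $-(\alpha-\lambda)h_1$;*
2. *one with the same $\Pi$, but a different $u$.*

### 7.2 Records above an inherited peak

An agent who inherits the peak $h_0$ sets records only in $[h_0,\infty)$.

**Proposition 7.2.** *Let $h_0>0$, and consider two agents with the same $\mu,\gamma,\lambda$. Their record curves agree on $[h_0,\infty)$ if and only if $\bar\alpha=\alpha$ and, for some $C>0$,*
$$
\bar u'=Cu'\ \text{ outside }\ I:=\big(-(\alpha-\lambda)h_0,\,(1-\alpha)h_0\big),\qquad \int_I(\bar u')^{-p}\,dw=\int_I(Cu')^{-p}\,dw .
$$

This puts an exact limit on the global influence of local risk aversion. Risk aversion inside $I$ affects later records through only two numbers: the ratio of the marginal utilities at the ends of $I$, and one normalized integral.

### 7.3 Piecewise exponential agents

**Proposition 7.3.**

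1. *Two piecewise exponential agents whose record curves agree on an interval of positive length have the same $(\mu,\gamma,\alpha,\lambda,\beta_1,\beta_2)$.*
2. *Take a piecewise exponential agent with $\lambda>0$. For every $\bar\mu$ close enough to $\mu$, some agent with expected return $\bar\mu$ has the same record curves on $[0,\infty)$.*

By the first part, the agents in the second part are not piecewise exponential when $\bar\mu\ne\mu$. They show that Theorem 5.1 needs one of $\mu$ and $\lambda$.

## 8 Conclusion

For the agents of Definition 2.1, with $r$ and $\sigma$ known, the five wealth thresholds determine both preferences and beliefs. Given the expected return or the drawdown fraction, behavior at consumption records does the same. The reason is that raising the peak also raises the floor, so the decision to raise it depends on the marginal utility at the worst outcome that would then be allowed.

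These results concern exact data, and we make no claim of statistical stability. The formulas differentiate the data, and by (5.5) the information about shortfalls enters $\kappa$ at the order $(a/b)^p$, which tends to zero as the peak grows.

## Appendix A. Proof of the Verification Theorem

*Step 1: admissibility.* The process $H$ is continuous and nondecreasing, and it increases only when $Y=z(H)$. Suppose $H_t>h_0$, and choose $s\le t$ at which $Y$ attains its minimum on $[0,t]$. Then $H_s=H_t$ and $Y_s=z(H_s)<a(H_s)$, so $c_s^*=H_t$. Since $\lambda H\le c^*\le H$, the peak of $c^*$ is $H$ and the drawdown constraint holds.

We have $dY=(\gamma-r)Y\,dt-\theta Y\,dB$. In Itô's formula for $F(Y,H)$, the $dH$ term vanishes by the second equation of (3.8). The first equation then gives
$$
dF(Y,H)=\big(rF-c^*-\theta^2YF_y\big)dt-\theta YF_y\,dB .
$$
This is (2.1) for $(c^*,\pi^*)$. As $F>0$, the strategy is admissible.

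For $\ell>h_0$, let $\tau_\ell$ be the hitting time of $z(\ell)$ by $Y$, so that $\{H_t\ge\ell\}=\{\tau_\ell\le t\}$. By Lemma 2.2,
$$
\mathbb E[\xi_{\tau_\ell};\tau_\ell<\infty]=(z(\ell)/y)^n .
$$
Using (3.2), Tonelli's theorem and the strong Markov property,
$$
\mathbb E\int_0^\infty\xi_tc_t^*\,dt=\int_0^{h_0}N(y,\ell)\,d\ell+\int_{h_0}^\infty\Big(\frac{z(\ell)}y\Big)^nN(z(\ell),\ell)\,d\ell=F(y,h_0)=x_0. \tag{A.1}
$$

*Step 2: optimality.* Let $(c,\pi)$ be admissible. The process $\xi_tX_t+\int_0^t\xi_sc_s\,ds$ is a nonnegative local martingale, so $\mathbb E\int_0^\infty\xi_tc_t\,dt\le x_0$. By (3.2),
$$
u(c_t-\alpha h_t)\le Y_tc_t+\tilde U(Y_t,h_0)+\int_{h_0}^\infty g(Y_t,\ell)1_{\{h_t>\ell\}}\,d\ell. \tag{A.2}
$$
For $\ell>h_0$, the time $T_\ell=\inf\{t:c_t>\ell\}$ is a stopping time by the début theorem. Moreover $1_{\{h_t>\ell\}}=1_{\{t>T_\ell\}}$ for $t\ne T_\ell$.

Since $g^+(v,\ell)\le a(\ell)1_{\{v\le a(\ell)\}}$, Lemma 2.2 gives, for every $v>0$,
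$$
\mathcal R[g^+(\cdot,\ell)](v)\le\gamma^{-1}v^{1-n}a(\ell)^n. \tag{A.3}
$$
This bound is integrable in $\ell$. Hence (2.2) is well defined in $[-\infty,\infty)$, and we may interchange the integrals when we discount and integrate (A.2). By the strong Markov property, (2.2) is at most
$$
yx_0+\mathcal R[\tilde U(\cdot,h_0)](y)+\int_{h_0}^\infty\mathbb E\big[e^{-\gamma T_\ell}G(Y_{T_\ell},\ell);T_\ell<\infty\big]\,d\ell .
$$

Let $M(\ell)=z(\ell)^{n-1}G(z(\ell),\ell)$. By Lemma 3.1 and (A.3), $0<M\le a^n/\gamma$. Lemma 3.1 and optional stopping give
$$
\mathbb E\big[e^{-\gamma T_\ell}G(Y_{T_\ell},\ell);T_\ell<\infty\big]\le M(\ell)\,\mathbb E\big[e^{-\gamma T_\ell}Y_{T_\ell}^{1-n};T_\ell<\infty\big]\le M(\ell)\,y^{1-n}. \tag{A.4}
$$
So (2.2) is bounded by the finite number
$$
yx_0+\mathcal R[\tilde U(\cdot,h_0)](y)+y^{1-n}\int_{h_0}^\infty M(\ell)\,d\ell .
$$
For $(c^*,\pi^*)$, run the same computation with $\tau_\ell$ in place of $T_\ell$. The budget inequality is an equality by (A.1), inequality (A.2) by the definition of $\hat c$, and (A.4) by Lemma 2.2. The strategy is therefore optimal.

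*Step 3: uniqueness.* For any optimal strategy, all these inequalities are equalities. For almost every $\ell$, equality in (A.4) and Lemma 3.1 force $Y_{T_\ell}=z(\ell)$ on $\{T_\ell<\infty\}$, and $\mathbb Ee^{-\gamma T_\ell}=\mathbb Ee^{-\gamma\tau_\ell}$. The first fact gives $T_\ell\ge\tau_\ell$, and the second then gives $T_\ell=\tau_\ell$ almost surely. Hence $h=H$ almost everywhere, and equality in (A.2) gives $c=c^*$ almost everywhere.

The supermartingale $\xi_tX_t+\int_0^t\xi_sc_s\,ds$ starts at $x_0$. Its limit dominates $\int_0^\infty\xi_sc_s^*\,ds$, which has mean $x_0$. It therefore equals the conditional expectation of that integral. This determines $X$, and hence $\pi$. ∎

## Appendix B. Proof of Theorem 5.2

*Necessity.* We have $\nu=\theta n>\theta$ and $e^{-\nu L}=(z/z(0))^n$. As $z^n$ is decreasing and integrable, $hz(h)^n\to0$. By (4.1) and (4.2),
$$
rWz^n\le hz^n+\int_h^\infty z^n\,d\ell\to0 .
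$$
This proves (C1). Condition (C2) follows from Lemma 3.1, (5.3) and $\lambda\ge0$. Condition (C3) follows from (5.6).

*Sufficiency.* Define $n,\gamma,\alpha,\lambda$ by (5.2) and (5.3). By (C1), $n>1$ and $\gamma>0$, and (2.3) holds. By (C2), $0\le\lambda<\alpha<1$. Define $u$ by (5.4) and $u(0)=0$. Both lines of (5.4) equal $1$ at $h=0$. By (5.6) and (C3), conditions 1 and 2 of Definition 2.1 hold.

To check condition 3, define from the data
$$
\eta=\theta L',\qquad Q=\omega D,\qquad P=rW-h+Q .
$$
By (C3), $\eta>0$. By (5.1), $Q(0)=0$ and $Q'=-p\eta Q+\omega\kappa$, so $0\le Q\le h$. Moreover,
$$
nP+pQ=n(rW-h+D)=r\sigma\Pi/\theta. \tag{B.1}
$$
Thus $rW'=\eta(nP+pQ)$, and
$$
P'=rW'-1+Q'=n\eta P-1+\omega\kappa .
$$
Equivalently, $(Pe^{-\nu L})'=-(1-\omega\kappa)e^{-\nu L}$. Since $|P|\le rW+h$, condition (C1) gives $Pe^{-\nu L}\to0$. Therefore
$$
P(h)=e^{\nu L(h)}\int_h^\infty(1-\omega\kappa)e^{-\nu L}\,d\ell. \tag{B.2}
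$$
As $1-\omega\kappa>1-\omega$, the function $e^{-\nu L}$ is integrable. By (5.4), $a^n$ is at most a constant multiple of it. Condition 3 follows, so we have constructed an agent.

By (5.3) and (5.4), the given $\kappa$ solves the first equation of (3.4) for this agent. Her boundary $z$ is then a constant multiple of $e^{-\theta L}$. By (B.2) and the differential equation for $Q$, her functions (4.1) are the $P$ and $Q$ above. By (4.2) and (B.1), her record curves are $W$ and $\Pi$. ∎

## Appendix C. Proofs of the Results in Section 7

*Proof of Proposition 7.1.* The functions $a,b,\kappa,z$ are now $C^2$, and hence so are $W$ and $\Pi$. Choose $\psi\in C_c^\infty(0,\infty)$ with $\psi(h_1)=\psi'(h_1)=0$ and $\psi''(h_1)=1$. Consider the pairs $(W,\Pi+\varepsilon\psi)$ and $(W+\varepsilon\psi,\Pi)$.

For both pairs, $\nu$ is unchanged. The functions $\hat\kappa$, $\hat\kappa'$ and $L'$ change only on the support of $\psi$, uniformly by $O(\varepsilon)$, and $L$ changes by a bounded amount. So (C1)–(C3) persist for small $\varepsilon\neq0$, and Theorem 5.2 supplies an agent with the same $\mu$. Since $\nu,\kappa_0,\kappa_\infty$ are unchanged, so are $\gamma,\alpha,\lambda$.

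For the first pair, $\hat\kappa(h_1)$ and $L'(h_1)$ are unchanged, while $\hat\kappa'(h_1)$ changes by $\varepsilon r\sigma/\nu$. Both expressions in (5.6) therefore change at $h_1$. The second pair has a different bliss curve, so its utility is different. ∎

*Proof of Proposition 7.2.* By (3.1) and a change of variables,
$$
\int_0^{h_0}K\,d\ell=\int_I(u')^{-p}\,dw .
$$
Suppose the record curves agree on $[h_0,\infty)$. On that interval the agents share $P$ and $Q$ by (4.2), then $\eta$ by (4.4), and then $\kappa$ by (4.3). Hence $\bar\alpha=\alpha$ by (3.5), and $\bar z=Cz$ there for some $C>0$. By (3.4), $\bar a=Ca$ and $\bar b=Cb$ on $[h_0,\infty)$, which means $\bar u'=Cu'$ outside $I$. The equality $\bar Q(h_0)=Q(h_0)$ is the integral condition.

Conversely, the stated conditions give $\bar\kappa=\kappa$ and $\bar z=Cz$ on $[h_0,\infty)$. They also give $\int_0^h\bar K=C^{-p}\int_0^hK$ for $h\ge h_0$. So $P$ and $Q$ agree there by (4.1), and the record curves agree by (4.2). ∎

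*Proof of Proposition 7.3.* (1) Here $a=e^{-(1-\alpha)\beta_2h}$ and $b=e^{(\alpha-\lambda)\beta_1h}$. By (3.4), (4.1) and (4.2), the record curves are real analytic on $(0,\infty)$. They therefore agree on all of $[0,\infty)$, and the two agents share $\nu$ and $\kappa$.

By (5.5), $\Phi_p(\kappa(h))-\Phi_p(\kappa_\infty)$ is a positive multiple of $e^{-\zeta h}$ for some $\zeta>0$. Since $\Phi_p'(\kappa_\infty)>0$,
$$
\zeta=-\lim_{h\to\infty}h^{-1}\log\big(\kappa(h)-\kappa_\infty\big),
$$
which is the same for both agents. Consequently $\Phi_p'/\Phi_{\bar p}'$ is constant on $(\kappa_\infty,\kappa_0)$. Taking logarithmic derivatives in (3.3) gives
$$
\frac{p-1}{p+1-t}=\frac{\bar p-1}{\bar p+1-t},\qquad\text{that is,}\qquad (p-\bar p)(2-t)=0 .
$$
So $\bar p=p$, and $\bar\mu=\mu$ by (5.2). Theorem 5.1 completes the proof.

(2) We keep the curves fixed, vary $\theta$, and check the conditions of Theorem 5.2. The quantities $\nu,L,\kappa$ do not depend on $\theta$. Condition (C1) persists under small changes. So does (C2), whose last inequality is strict because $\lambda>0$.

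For (C3), write
$$
m_2=\frac{-\kappa'}{\kappa-\kappa_\infty}\cdot\frac{\Phi_p'(\kappa)}{p\int_0^1\Phi_p'\big(\kappa_\infty+s(\kappa-\kappa_\infty)\big)\,ds}.
$$
The second factor is positive and continuous in $(p,\kappa)\in(0,\infty)\times[\kappa_\infty,\kappa_0]$. At the original $\theta$, the two gaps in (5.6) are the positive constants $(1-\alpha)\beta_2$ and $(\alpha-\lambda)\beta_1$, and $m_2$ is their sum. So the first factor is bounded. Hence $\kappa'$ is bounded, and by (5.6) so is $L'$. The two gaps are therefore continuous in $\theta$, uniformly in $h$, and they remain positive for nearby $\theta$. ∎

## References

Arun, T. (2012). The Merton problem with a drawdown constraint on consumption. arXiv:1210.5205.

Baldursson, F. M. and Karatzas, I. (1997). Irreversible investment and industry equilibrium. *Finance and Stochastics* 1, 69–89.

Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. *Statistica Sinica* 7, 93–108.

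Black, F. (1988). Individual investment and consumption under uncertainty. In D. L. Luskin (ed.), *Portfolio Insurance: A Guide to Dynamic Hedging*. Wiley.

Cox, A. M. G., Hobson, D. and Obłój, J. (2014). Utility theory front to back: inferring utility from agents' choices. *International Journal of Theoretical and Applied Finance* 17. arXiv:1101.3572.

Cuoco, D. and Zapatero, F. (2000). On the recoverability of preferences and beliefs. *Review of Financial Studies* 13, 417–431.

Deng, S., Li, X., Pham, H. and Yu, X. (2022). Optimal consumption with reference to past spending maximum. *Finance and Stochastics* 26, 217–266.

Dybvig, P. H. (1995). Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. *Review of Economic Studies* 62, 287–313.

Dybvig, P. H. and Rogers, L. C. G. (1997). Recovery of preferences from observed wealth in a single realization. *Review of Financial Studies* 10, 151–174.

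Guasoni, P., Huberman, G. and Ren, D. (2020). Shortfall aversion. *Mathematical Finance* 30, 869–920.

He, H. and Huang, C.-F. (1994). Consumption-portfolio policies: an inverse optimal problem. *Journal of Economic Theory* 62, 257–293.

Jeon, J. (2026). Optimal consumption and portfolio choice with two adjustable spending standards. arXiv:2612.19698.

Jeon, J. and Park, K. (2021). Portfolio selection with drawdown constraint on consumption: a generalization model. *Mathematical Methods of Operations Research* 93, 243–289.

Källblad, S. (2020). Black's inverse investment problem and forward criteria with consumption. *SIAM Journal on Financial Mathematics* 11, 494–525.

Kim, J. and Wong, H. Y. (2026). Duality of shortfall aversion. arXiv:2610.32350.

Knudsen, T. S., Meister, B. and Zervos, M. (1998). Valuation of investments in real assets with implications for the stock prices. *SIAM Journal on Control and Optimization* 36, 2082–2102.

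Li, X., Yu, X. and Zhang, Q. (2024). Optimal consumption with loss aversion and reference to past spending maximum. *SIAM Journal on Financial Mathematics* 15. arXiv:2108.02648.

Liang, Z., Luo, X. and Yuan, F. (2022). Consumption-investment decisions with endogenous reference point and drawdown constraint. arXiv:2204.00530.
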